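# Data-Driven Two-Sided Moment Matching from One Finite Experiment: The Optimal Error Exponent for Sectorial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the matrices $C\Pi$, $\Upsilon B$ and $\Upsilon\Pi$ of two-sided moment matching from output samples of a single experiment, started from rest, of any prescribed duration. The system is linear and single-input single-output, and its impulse response satisfies a known exponential bound on a sector of complex times. The interpolation points lie in the associated resolvent sector. We show that a weighted least squares estimate converges, uniformly in the order of the system, as the number of samples grows and the noise bound tends to zero. We determine the exponent of its error and prove that, to leading order, no choice of sampling times or estimator has a better worst-case exponent. For exact samples, asymptotically stable systems and interpolation points in the closed right half-plane, convergence requires no knowledge of the sector.

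## 1 Introduction

Moment matching replaces a linear system with a low-order model whose transfer function agrees with the original one at selected interpolation points [1]. The steady-state interpretation of moments [2] makes it possible to build such a model from time-domain data [3]. The two-sided model of [4] has order $\nu$, matches $2\nu$ moments, and is assembled from three matrices $C\Pi$, $\Upsilon B$ and $\Upsilon\Pi$.

Mao and Scarciotti [5] estimate these matrices with two experiments. An impulse experiment approximates $\Upsilon B$, and a second experiment uses this approximation to estimate $\Upsilon\Pi$. Their main theorem states that the resulting error remains bounded as time tends to infinity. Both experiments must outlast the transient for the error to be small.

In this paper we replace boundedness with convergence at the optimal exponential rate. We use one experiment, without an impulse, of any fixed duration $T$. Suppose that the system starts from rest and that its impulse response is bounded by $Me^{-\alpha\operatorname{Re}t}$ for $|\arg t|<\varphi$, where $0<\varphi<\pi/2$. Suppose also that each point $s$ of the interpolation set $\mathcal I$ satisfies $s\neq-\alpha$ and $|\arg(s+\alpha)|<\pi/2+\varphi$. Every problem covered by [5] meets these conditions for suitable $\varphi,\alpha,M$. We prove that the smallest worst-case error $\mathcal E$ in $\Upsilon\Pi$, over systems of all orders, given $N$ output samples of accuracy $\delta$, satisfies

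$$
\log\frac M{\mathcal E}\sim\frac1p\Big(\frac\Lambda\varphi\Big)^{1-p}T^p\min_{s\in\mathcal I}\operatorname{Re}\,(s+\alpha)^p
$$

as $N\to\infty$ and $\delta/M\to0$ at arbitrary relative speeds, where

$$
p=\frac{\pi}{\pi+2\varphi},\qquad \Lambda=\pi N\Big(\sum_{j\in\mathbb Z}(\delta/M)^{j^2/N}\Big)^{-2}.
$$

An explicit linear estimate attains this rate. The interpolation points may be repeated or shared by the two sides, and $\alpha$ may be zero or negative. Compared with [5], the method needs more samples, taken at prescribed non-uniform times.

Among related frameworks, the discrete-time methods of [7–10] recover moments or realizations exactly from finite noise-free records, using data matrices whose size grows with the full order. The noise bounds in [9] involve the matrices of the unknown system. Kernels are used for moment estimation in [11] and for transient estimation in [12]. To our knowledge, these works give no order-independent minimax rate for a fixed observation window.

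Our proofs draw on the recovery of analytic functions from inexact values. Osipenko [13, 14] studied this problem for point evaluation and showed that noise makes some samples superfluous. Sharp extrapolation estimates appear in [15–17]. Here the target involves the response over infinite time, and the data contain an unknown steady state. We also use Miller's least squares principle [18], elliptic points of Zolotarev type [19], and Newman's geometric points [20].

Section 2 states the problem. Section 3 constructs the estimate, bounds its error, removes the prior information for exact data, and proves optimality. Section 4 gives an example.

**Notation.** The spectrum and the characteristic polynomial of a matrix $A$ are $\sigma(A)$ and $\chi_A$. The imaginary unit is $\iota$, powers are principal, and $\mathcal L$ is the Laplace transform. The letter $c$ denotes positive constants that may change from line to line. We write $X\lesssim Y$ for $X\le cY$. Constants may depend on $\varphi,\alpha,T$ and the signal generators, but never on the system, its order, $M$, $N$, $\delta$ or the sampling times.

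## 2 Preliminaries

### 2.1 Two-Sided Moment Matching

Consider a real, minimal, single-input single-output system

$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$

of order $n$, with $h(t)=Ce^{At}B$ and $W(s)=C(sI-A)^{-1}B$. The two-sided interconnection adds the real generators

$$
\dot\omega=S\omega,\quad u=L\omega,\qquad \dot\varpi=Q\varpi+Ry, \tag{2}
$$

with $S,Q\in\mathbb R^{\nu\times\nu}$, $\omega(0)=\omega_0$ and $\varpi(0)=0$. Let $\mathcal I=\sigma(S)\cup\sigma(Q)$. When $\mathcal I\cap\sigma(A)=\emptyset$, define $\Pi$ and $\Upsilon$ by

$$
A\Pi+BL=\Pi S,\qquad Q\Upsilon=\Upsilon A+RC. \tag{3}
$$

**Assumption 1.** The pair $(S,L)$ is observable, the pairs $(Q,R)$ and $(S,\omega_0)$ are controllable, and $x(0)=0$.

Controllability of $(S,\omega_0)$ is also called excitability. Under Assumption 1, $\mathcal Lu=b/\chi_S$ for a polynomial $b$ coprime with $\chi_S$.

If $\sigma(S)\cap\sigma(Q)=\emptyset$ and $\Upsilon\Pi$ is invertible, the two-sided model of [4] is

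$$
\dot\xi=(Q-RH)\xi+\Upsilon Bu,\qquad\psi=H\xi,\qquad H=C\Pi(\Upsilon\Pi)^{-1}. \tag{4}
$$

The result that we improve is the following.

**Theorem 1** ([5, Theorem 6]). Let Assumption 1 hold, let $A$ be Hurwitz, and let $S$ and $Q$ have simple, purely imaginary eigenvalues and disjoint spectra. Given an estimate of $\Upsilon B$, there exist times $t_k\to\infty$ and $\gamma>0$ such that the estimate of $\Upsilon\Pi$ in [5] has error at most $\gamma$ as $k\to\infty$.

We also need the Loewner structure of $\Upsilon\Pi$, cf. [6], in a form that permits common eigenvalues. Write $\operatorname{Res}_{\mathcal I}$ for the sum of the residues at the points of $\mathcal I$.

**Lemma 2.** If $\mathcal I\cap\sigma(A)=\emptyset$, then

$$
\begin{aligned}
C\Pi&=\operatorname{Res}_{\mathcal I}W(s)L(sI-S)^{-1},\\
\Upsilon B&=\operatorname{Res}_{\mathcal I}W(s)(sI-Q)^{-1}R,\\
\Upsilon\Pi&=-\operatorname{Res}_{\mathcal I}W(s)(sI-Q)^{-1}RL(sI-S)^{-1}.
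\end{aligned} \tag{5}
$$

*Proof.* Equations (3) give

$$
\begin{aligned}
(sI-A)^{-1}BL(sI-S)^{-1}&=\Pi(sI-S)^{-1}-(sI-A)^{-1}\Pi,\\
(sI-Q)^{-1}RC(sI-A)^{-1}&=(sI-Q)^{-1}\Upsilon-\Upsilon(sI-A)^{-1}.
\end{aligned}
$$

The first two formulas follow. The function in the third equals

$$
(sI-Q)^{-1}RC\Pi(sI-S)^{-1}-(sI-Q)^{-1}\Upsilon\Pi+\Upsilon(sI-A)^{-1}\Pi .
$$

Its first term is $O(s^{-2})$ and has all its poles in $\mathcal I$. Its last term is holomorphic near $\mathcal I$. Only the middle term contributes. ∎

### 2.2 Sectorial Systems

Fix $\varphi\in(0,\pi/2)$, $\alpha\in\mathbb R$ and $T>0$. Put $\kappa=\pi/(2\varphi)>1$, $p=\kappa/(\kappa+1)$ and

$$
\Sigma=\{t\ne0:|\arg t|<\varphi\},\qquad\Omega=\{s\ne0:|\arg s|<\pi/2+\varphi\}.
$$

Let $\mathcal C(\varphi,\alpha,M)$ be the class of systems (1), of any order, such that $|h(t)|\le Me^{-\alpha\operatorname{Re}t}$ on $\Sigma$.

**Assumption 2.** System (1) belongs to $\mathcal C(\varphi,\alpha,M)$, and $\mathcal I+\alpha\subset\Omega$.

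If $A$ is Hurwitz and $\mathcal I$ lies in the closed right half-plane, Assumption 2 holds for small $\varphi,\alpha>0$ and large $M$.

For $s\in\Omega$, the ray $\mathcal R_s=\{rs^{p-1}:r>0\}$ lies in $\Sigma$, and $\operatorname{Re}(st)=r\operatorname{Re}s^p>0$ on it. Let $f$ be holomorphic in $\Sigma$ and $O(|t|^{-1/2}+|t|)$ on each smaller sector. Rotating the contour extends $\mathcal Lf$ holomorphically to $\Omega$ by

$$
\mathcal Lf(s)=\int_{\mathcal R_s}f(t)e^{-st}dt .
$$

Exponential polynomials added to $f$ contribute their rational transforms. In particular, Assumption 2 and minimality imply $\mathcal I\cap\sigma(A)=\emptyset$.

The data are samples of $y$ in $(0,T]$, each with an arbitrary error of modulus at most $\delta\in(0,M)$. Set $\varepsilon=\delta/M$ and $\ell=\log(1/\varepsilon)$.

Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $k$ and $k'=\sqrt{1-k^2}$. For an integer $N\ge1$, choose the unique $k\in(0,1)$ with $\pi NK'/K=\ell$. Define

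$$
\Lambda=\frac{\pi^2N}{2K}=\frac{\pi\ell}{2K'},\qquad\tau=\Big(\frac\Lambda\varphi\Big)^{1-p},\qquad E(\Lambda)=\frac{\tau T^p}p\min_{s\in\mathcal I}\operatorname{Re}\,(s+\alpha)^p. \tag{6}
$$

Jacobi's identity $2K/\pi=(\sum_je^{-\pi j^2K'/K})^2$ gives the formula for $\Lambda$ in Section 1. Both integrals are at least $\pi/2$, and one is at most $K(1/\sqrt2)<1.86$. Hence

$$
0.84\min\{\pi N,\ell\}\le\Lambda\le\min\{\pi N,\ell\}. \tag{7}
$$

For fixed $\ell$, $\Lambda$ increases and $\Lambda/N$ decreases with $N$. Moreover, $\Lambda/\ell\to1$ as $\ell/N\to0$.

**Normalization.** Replace $A,S,Q$ with $T(A+\alpha I)$, $T(S+\alpha I)$, $T(Q+\alpha I)$, and replace $L,R,C$ with $TL,TR,C/M$. The output becomes $e^{\alpha Tt}y(Tt)/M$, and the matrices (5) are divided by $M$. The new noise bound is within a factor $e^{|\alpha|T}$ of $\varepsilon$. In the constructions and proofs we therefore take $T=M=1$ and $\alpha=0$. Then

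$$
E(\Lambda)=\tau E_0,\qquad E_0=\min_{s\in\mathcal I}\operatorname{Re}s^p/p>0 .
$$

## 3 Data-Driven Moment Matching via One Finite Experiment

We first select the sampling times. We then show that a response which is small at these times has a small Laplace transform, and deduce the error bound.

The map $z=t^\kappa$ sends $\Sigma$ onto the right half-plane. For a finite set $J\subset(0,1]$, let

$$
\mathcal B_J(z)=\prod_{z'\in J}\frac{z-z'}{z+z'},\qquad a(J)=\sum_{z'\in J}z' .
$$

Each factor has squared modulus $1-4z'\operatorname{Re}z/|z+z'|^2$, so

$$
|\mathcal B_J(z)|\le\exp\Big(-\frac{2a(J)\operatorname{Re}z}{|1+z|^2}\Big),\qquad\operatorname{Re}z\ge0. \tag{8}
$$

Call $J$ *separated* if $|\mathcal B_{J\setminus\{z\}}(z)|\ge\varepsilon$ for every $z\in J$. Below, dn is the Jacobi elliptic function.

**Lemma 3.**

(i) The set $J_*=\{\operatorname{dn}(jK/N,k):0\le j<N\}$ is separated, and $a(J_*)\ge\Lambda/\pi$.

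(ii) If $\Lambda\ge3$, every separated set $J$ with $|J|\le N$ satisfies $a(J)\le\Lambda/\pi+c\log\Lambda$.

(iii) Every compact set $Z\subset(0,1]$ contains a separated set $J$ with $|\mathcal B_J|\le\varepsilon$ on $Z$.

*Proof.* For positive $z,z'$, put

$$
G(z,z')=\log\Big|\frac{z+z'}{z-z'}\Big|=\log\coth\frac{|\log z-\log z'|}2,\qquad U_J=\sum_{z'\in J}G(\cdot,z') .
$$

Thus $U_J=-\log|\mathcal B_J|$, and $G$ is a decreasing convex function of the logarithmic distance. On $[k',1]$ define

$$
d\mu_1=\frac NK\frac{dz}{\sqrt{(1-z^2)(z^2-k'^2)}},\qquad d\mu_2=\frac1\pi\sqrt{\frac{z^2-k'^2}{1-z^2}}\,dz .
$$

The measure $\mu_1$ has mass $N$ and first moment $\pi N/(2K)=\Lambda/\pi$. The potentials $U_i=\int G(\cdot,z')d\mu_i(z')$ are continuous and vanish at $0$. Differentiation gives

$$
U_1'(z)=-\frac{\pi N}K I(z),\qquad U_2'(z)=1-(z^2-k'^2)I(z),
$$

where

$$
I(z)=\frac1\pi\,\mathrm{p.v.}\!\int_{k'^2}^1\frac{dr}{(z^2-r)\sqrt{(1-r)(r-k'^2)}} .
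$$

This classical integral is zero on $(k',1)$ and equals $-[(1-z^2)(k'^2-z^2)]^{-1/2}$ on $(0,k')$. Therefore $U_1=\pi NK'/K=\ell$ on $[k',1]$. Also, $z-U_2(z)$ increases on $[0,k']$ and equals a constant $\lambda\ge0$ on $[k',1]$. Integrating this last function against $\mu_1$ yields

$$
\Lambda/\pi=\lambda N+\ell\,\mu_2([k',1]). \tag{9}
$$

(i) The points $\operatorname{dn}(jK/N,k)$, $0\le j\le N$, divide $[k',1]$ into cells of $\mu_1$-mass one. The points of $J_*$ are their right endpoints, so $a(J_*)\ge\Lambda/\pi$. Fix $z\in J_*$ and assign to each other point its adjacent cell on the side facing $z$. These cells are distinct. Monotonicity of $G$ gives $U_{J_*\setminus\{z\}}(z)\le U_1(z)=\ell$.

(ii) Since $\log\coth(1/2)>1/2$, each interval $[r/e,r]$ contains at most $1+2\ell$ points of $J$. The points below $1/\ell$ thus contribute $O(1)$ to $a(J)$, and we discard them. By (7), we then have $|J|\lesssim\min\{N,\ell^2\}\lesssim\Lambda^2$. We may assume $J\neq\emptyset$.

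Between two consecutive points of $J$, the potential of all the other points is convex in $\log z$ and is at most $\ell$ at both ends. Beyond an extreme point, the potential of the others is at most $\ell$ by monotonicity. Hence

$$
U_J(z)\le\ell+2\max_{z'\in J}G(z,z')\le\ell+8\log\sum_{z'\in J}\Big(\frac2{|z-z'|}\Big)^{1/4}.
$$

The measure $\mu_2$ is dominated by the probability measure $dz/(2\sqrt{1-z})$ on $[0,1]$. Under the latter, $|z-z'|^{-1/4}$ has a mean bounded uniformly in $z'$. Jensen's inequality and (9) give

$$
a(J)\le\lambda N+\int U_J\,d\mu_2\le\Lambda/\pi+8\log(c|J|).
$$

(iii) Maximize $\ell|J|-\sum_{z<z'}G(z,z')$ over finite sets $J\subset Z$, the sum running over pairs in $J$. A set that is not separated can be improved by deleting a point. Separated subsets of $Z$ have bounded size and gaps bounded below. Thus a maximizer exists and is separated. Adding a point $z$ cannot improve it, which means $U_J(z)\ge\ell$. ∎

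To control the response near $t=0$, we add the points

$$
J_0=\{e^{-j/m}:0\le j\le m^2\},\qquad m=\lceil\tau\log\Lambda\rceil .
$$

Since $1-p<1/2$, we have $m^2=o(\Lambda)$, and hence $m^2=o(N)$. The set $J_0$ is separated for large $\Lambda$, because

$$
2\sum_{j\ge1}\log\coth\frac j{2m}\le\frac{\pi^2m}2\le\ell .
$$

The sampling times are

$$
\{t_j\}=\{z^{1/\kappa}:z\in J_*\cup J_0\}. \tag{10}
$$

There are at most $N+m^2$ of them, as $1\in J_*\cap J_0$.

We model the transient in the Hilbert space

$$
\mathcal H=\{f(t)=(1+t)t^{(\kappa-1)/2}F(t^\kappa):F\in H^2\},\qquad\|f\|_{\mathcal H}=\|F\|_{H^2},
$$

where $H^2$ is the Hardy space of the right half-plane, with kernel $1/(z+\overline{z'})$. For $t'>0$, the kernel of $\mathcal H$ is

$$
\mathcal K(t,t')=\frac{(1+t)(1+t')(tt')^{(\kappa-1)/2}}{t^\kappa+t'^\kappa}.
$$

We use three properties of this space.

- Bounded holomorphic functions are multipliers, with multiplier norm equal to their supremum. Dividing by $\mathcal B_J(t^\kappa)$ a function that vanishes at its zeros preserves the norm.
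- The constant $1$ belongs to $\mathcal H$, since the corresponding $F$ satisfies $|F(z)|^2\le|z|^{1/\kappa-1}/(1+|z|^{2/\kappa})$. Hence $\|f\|_{\mathcal H}\lesssim\sup_\Sigma|f|$.
- We have $|f(t)|\le w(t)\|f\|_{\mathcal H}$, where $w(t)=|1+t|/\sqrt{2|t|\cos(\kappa\arg t)}\ge1$.

Since $|t|\cos(\kappa\arg t)\ge\operatorname{dist}(t,\partial\Sigma)$, we also have

$$
w(t+r)\lesssim|1+t|\,r^{-1/2},\qquad t\in\overline\Sigma,\quad0<r\le1. \tag{11}
$$

**Lemma 4.** Let $f=f_1+f_2$, where $\chi_S(d/dt)f_1=0$ and $\|f_2\|_{\mathcal H}\le1$. Suppose that $|f(t_j)|\le\varepsilon$ at the times (10). On any fixed compact subset of $\Omega$, for all large $\Lambda$,

$$
|\chi_S(s)\mathcal Lf(s)|\lesssim N^{\nu+3}e^{-\tau\operatorname{Re}s^p/p}.
$$

*Proof.* *Step 1: bounded times.* At the sampling times in $[1/2,1]$ we have $|f_1|\lesssim1$. These times become dense in that interval, and $f_1$ belongs to a fixed finite-dimensional space of analytic functions. Its coefficients are therefore bounded. Since $\varphi<\pi/2$, there is a fixed $\beta>0$ such that $\tilde f=e^{-\beta t}f$ has norm $\lesssim1$ in $\mathcal H$.

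For $J=J_*$ or $J=J_0$, subtract from $\tilde f$ the interpolant

$$
\sum_{z\in J}\frac{\tilde f(z^{1/\kappa})}{\mathcal B_{J\setminus\{z\}}(z)}\,\mathcal B_{J\setminus\{z\}}(t^\kappa).
$$

By separation, its coefficients have modulus at most one. The difference has norm $\lesssim N$ and is divisible by $\mathcal B_J(t^\kappa)$. Consequently,

$$
|f(t)|\lesssim Ne^{\beta\operatorname{Re}t}w(t)\max_{z\in J}|\mathcal B_{J\setminus\{z\}}(t^\kappa)|. \tag{12}
$$

If $t^\kappa\in[e^{-m},1]$, at least $m$ factors of $\mathcal B_{J_0}$ have modulus at most $\tanh(1/2)<1/2$. The integral of $w$ over $(0,e^{-m/\kappa})$ is $O(e^{-m/(2\kappa)})$. On $[1,3]$ we use (12) with $J_*$, together with (8). These bounds give

$$
\int_0^3|f(t)|dt\lesssim Ne^{-m/c}. \tag{13}
$$

*Step 2: removal of the steady state.* Fix a nonnegative $\rho\in C_c^\infty(0,1)$ with integral one. Put

$$
\rho_N(r)=N\rho(Nr),\qquad\tilde\rho=\chi_S(-d/dr)\rho_N,\qquad g(t)=\int_0^{1/N}\tilde\rho(r)f(t+r)dr .
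$$

Then $|\tilde\rho|\lesssim N^{\nu+1}$, and integration by parts shows that $f_1$ contributes nothing to $g$. The function $g$ is holomorphic near $\overline\Sigma$. By (11), $|g(t)|\lesssim N^{\nu+1}|1+t|$ on $\overline\Sigma$.

Write $\mathcal B(t)=\mathcal B_{J_*}(t^\kappa)$. For $|t|\ge2$, each factor has modulus at least $1/3$, and $|\mathcal B'/\mathcal B|\lesssim N$. Thus (11) and (12) give $|g|\lesssim N^{\nu+2}|\mathcal B|$ on the arc $|t|=2$ of $\overline\Sigma$. On the boundary rays, $|\mathcal B|=1$. The maximum principle for the bounded function $g/((1+t)\mathcal B)$ now yields

$$
|g(t)|\lesssim N^{\nu+2}|1+t||\mathcal B(t)|,\qquad t\in\Sigma,\quad|t|\ge2. \tag{14}
$$

*Step 3: the Laplace transform.* Compute $\mathcal Lg(s)$ along $[0,2]$, then along $|t|=2$, and finally along $\mathcal R_s$. By (13), (14) and (8), the first two pieces contribute $O(N^{\nu+2}e^{-m/c})$.

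On the ray, write $t=\tau s^{p-1}r$. Since $2a(J_*)\ge\tau^{\kappa+1}/\kappa$, inequality (8) gives

$$
|\mathcal B(t)e^{-st}|\le\exp\Big(-\tau\operatorname{Re}s^p\Big[r+\frac{r^{-\kappa}}{\kappa(1+|t|^{-\kappa})^2}\Big]\Big).
$$

For $|t|\ge2$ and $r$ below a small constant, the bracket exceeds $1/p$. For the remaining $r$, it equals $r+r^{-\kappa}/\kappa+O(\tau^{-\kappa})$. Moreover, $r+r^{-\kappa}/\kappa\ge\max\{1/p,r\}$. Since $m/\tau\to\infty$, we obtain

$$
|\mathcal Lg(s)|\lesssim N^{\nu+2}\tau^2e^{-\tau\operatorname{Re}s^p/p}.
$$

Finally, for large real $s$, and by continuation throughout $\Omega$,

$$
\mathcal Lg(s)=\chi_S(s)\mathcal Lf(s)\int\rho_N(r)e^{sr}dr-\int\tilde\rho(r)e^{sr}\int_0^rf(t)e^{-st}dt\,dr .
$$

The first integral is $1+O(1/N)$, and (13) bounds the last term. The claim follows because $\tau^2\lesssim N$. ∎

We can now define the estimate. Let $Y$ be the vector of normalized measurements, let $X$ have rows $\omega(t_j)^\top$, and let $\Gamma=[\mathcal K(t_i,t_j)]+\varepsilon^2I$. Set

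$$
\Theta^\top=(X^\top\Gamma^{-1}X)^{-1}X^\top\Gamma^{-1}Y,\qquad d=\Gamma^{-1}(Y-X\Theta^\top), \tag{15}
$$

$$
\widehat W(s)=\frac{\Theta(sI-S)^{-1}\omega_0+\sum_jd_j\,\mathcal L[\mathcal K(\cdot,t_j)](s)}{L(sI-S)^{-1}\omega_0}. \tag{16}
$$

**Algorithm 1** (Estimation of $C\Pi$, $\Upsilon B$ and $\Upsilon\Pi$).

1. Given $\varphi,\alpha,M,T,N,\delta$, compute the times (10).
2. Apply $u=L\omega$ from rest and sample $y$ at the times $Tt_j$.
3. Normalize the generators and the data as in Section 2.2, and compute (15) and (16).
4. Evaluate (5) with the normalized generators and with $\widehat W$ in place of $W$. Multiply the results by $M$ to obtain $\widehat{C\Pi}$, $\widehat{\Upsilon B}$ and $\widehat{\Upsilon\Pi}$.

**Theorem 5.** Let Assumptions 1 and 2 hold, and fix $T>0$. There are constants $c,\Lambda_0$, depending only on $\varphi,\alpha,T$ and the generators, with the following property. If $\Lambda\ge\Lambda_0$, Algorithm 1 is well defined and, for all measurement errors bounded by $\delta$,

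$$
\|\widehat{C\Pi}-C\Pi\|+\|\widehat{\Upsilon B}-\Upsilon B\|+\|\widehat{\Upsilon\Pi}-\Upsilon\Pi\|\le cMN^ce^{-E(\Lambda)}. \tag{17}
$$

The algorithm uses at most $N+m^2=(1+o(1))N$ samples. If $N\le\lceil\ell^2\rceil$, the bound is $Me^{-E(\Lambda)+O(\log\Lambda)}$.

*Proof.* The components of $\omega$ are linearly independent, and the sampling times become dense. Hence $X$ has full column rank for large $\Lambda$.

The output is $y=C\Pi\omega+y_{\rm tr}$, where $y_{\rm tr}(t)=-Ce^{At}\Pi\omega_0$. For $t\in\Sigma$, the function $h(t+\cdot)$ is bounded by one on $\Sigma$. Its transform $Ce^{At}(sI-A)^{-1}B$ is therefore bounded near $\mathcal I$, uniformly in $t$ and in the system. The first formula in (5), with $Ce^{At}$ in place of $C$, gives $\sup_\Sigma|y_{\rm tr}|\lesssim1$. Thus $\|y_{\rm tr}\|_{\mathcal H}\lesssim1$.

The pair $\Theta$, $\hat f=\sum_jd_j\mathcal K(\cdot,t_j)$ minimizes

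$$
\|f\|_{\mathcal H}^2+\varepsilon^{-2}\sum_j|Y_j-\Theta\omega(t_j)-f(t_j)|^2 .
$$

Indeed, minimizing first over $f$ leaves $(Y-X\Theta^\top)^\top\Gamma^{-1}(Y-X\Theta^\top)$. The pair $C\Pi$, $y_{\rm tr}$ has cost $\lesssim N$, so the same holds for the minimizer.

It follows that $f=\Theta\omega+\hat f-y$, divided by $c\sqrt N$, satisfies the hypotheses of Lemma 4. Also,

$$
\widehat W-W=\chi_S\,\mathcal Lf/b .
$$

Compute the errors in (5) on circles of radius $1/\tau$ about the points of $\mathcal I$. On these circles, $1/b$ and the resolvents of $S$ and $Q$ are $O(\tau^c)$. Moreover, $\tau\operatorname{Re}s^p/p\ge\tau E_0-O(1)$ there. This proves (17).

If $N\le\lceil\ell^2\rceil$, then $N\lesssim\Lambda^2$ by (7), which gives the last assertion. ∎

**Remark 1.** The estimates are linear in the samples, with weights that can be computed before the experiment and do not depend on $n$. The signal $\varpi$ is not used, so $Q$ can be selected afterwards. The theorem assumes exact arithmetic. Since $\Gamma$ may be ill-conditioned, computing the weights may require extended precision.

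**Remark 2.** For a fixed system with invertible $\Upsilon\Pi$, the estimated matrices of (4) obey the same bound once the error is small. The constant then also depends on $M$ and $\|(\Upsilon\Pi)^{-1}\|$.

**Remark 3.** The initial state cannot be arbitrary. If $x(0)=\Pi\omega_0$, the output is $C\Pi\omega$, which reveals only $C\Pi$.

### 3.1 Estimation without Prior Bounds

The next result applies under the hypotheses of Theorem 1 and replaces its constant $\gamma$ with zero.

**Corollary 6.** Let Assumption 1 hold, let $\mathcal I$ lie in the closed right half-plane, and suppose that the samples are exact. For every $T>0$, there is a sequence of linear estimates, each using finitely many samples of the same record on $(0,T]$, that converges to $(C\Pi,\Upsilon B,\Upsilon\Pi)$ for every asymptotically stable system (1). The sequence depends only on $T$ and the generators.

*Proof.* At stage $i$, use Algorithm 1 with $\varphi=\alpha=1/i$, $M=i$ and $\delta=ie^{-N}$. Choose $N$ so large that $\Lambda\ge\Lambda_0$ and the right-hand side of (17) is at most $1/i$. Every asymptotically stable system belongs to $\mathcal C(1/i,1/i,i)$ for all large $i$. ∎

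### 3.2 Optimality under Noise Corruption

We now construct systems whose responses are hidden by the noise. Define

$$
\Delta(W)=\operatorname{Res}_{\mathcal I}\frac W{\chi_S\chi_Q}.
$$

By Assumption 1, there are a row $l_0$ and a column $r_0$ with $l_0(sI-Q)^{-1}R=1/\chi_Q$ and $L(sI-S)^{-1}r_0=1/\chi_S$. Lemma 2 gives

$$
|\Delta(W)|=|l_0\Upsilon\Pi r_0|\lesssim\|\Upsilon\Pi\|. \tag{18}
$$

**Lemma 7.** In the normalized setting, let the generators satisfy Assumption 1, with $\mathcal I\subset\Omega$. Suppose that $b$ has no zero on $\partial\Omega$. Fix $\eta\in(0,1)$, on which the constants may now depend.

(a) For large $\Lambda$ and any $t_1,\dots,t_N\in(0,1]$, there is a function $h$, holomorphic in $\Sigma$ and continuous on $\overline\Sigma$, such that

$$
\sup_\Sigma|h|\lesssim\Lambda^c,\qquad|(h*u)(t_j)|\lesssim\varepsilon,\qquad|\Delta(\mathcal Lh)|\gtrsim e^{-(1+\eta)\tau(E_0+\eta)}.
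$$

(b) If $\Lambda$ is replaced with $\ell$ throughout, including in $\tau$, the middle condition can be replaced with $\sup_{[0,1]}|h|\lesssim\varepsilon$.

*Proof.* We construct the output $y=h*u$ first.

*Step 1: functions that are small at the samples.* Apply Lemma 3(iii) to $Z=\{t_j^\kappa\}$ to obtain $J$. Put $\bar a=(1+\eta)\Lambda/\pi$ and $\bar\tau=(2\kappa\bar a)^{1-p}\le(1+\eta)\tau$. By Lemma 3(ii), $\bar a-a(J)\ge\eta\Lambda/4$ for large $\Lambda$.

Fix an integer $q>(\kappa+1)\nu$. For $0\le i\le2\nu$, define

$$
F_i(t)=\mathcal B_J(t^\kappa)\exp\big(-2(\bar a-a(J))t^{-\kappa}\big)\Big(\frac t{\bar\tau+t}\Big)^{q+i}.
$$

Then

$$
|F_i(t_j)|\le\varepsilon,\qquad|F_i(t)|\le\exp\big(-\tfrac12\eta\Lambda\operatorname{Re}t^{-\kappa}\big)\quad(t\in\Sigma). \tag{19}
$$

For $\operatorname{Re}z\ge0$ and $j\ge1$, the $j$-th derivative of $(z-z')/(z+z')$ has modulus at most $2j!\,z'/|z|^{j+1}$. The product and chain rules give

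$$
|F_i^{(j)}(t)|\lesssim|t|^{-j}(1+\bar a|t|^{-\kappa})^j\min\{1,|t|\}^q,\qquad j\le\nu .
$$

These derivatives are therefore continuous on $\overline\Sigma$, vanish at $0$, and are $O(\Lambda^c)$.

For $|z|\ge2$ we have $\log\mathcal B_J(z)=-2a(J)/z+O(a(J)/|z|^3)$. Since $\bar a\bar\tau^{-3\kappa}\to0$,

$$
F_i(\bar\tau v)=(1+o(1))\Big(\frac v{1+v}\Big)^{q+i}e^{-\bar\tau v^{-\kappa}/\kappa} \tag{20}
$$

locally uniformly in $\mathbb C\setminus(-\infty,0]$, and uniformly in the sampling times.

On $\mathcal R_s$, substitute $t=\bar\tau s^{p-1}r$. The exponent in $F_i(t)e^{-st}$ becomes $-\bar\tau s^p(r+r^{-\kappa}/\kappa)$. The function in parentheses has a unique, nondegenerate minimum $1/p$ at $r=1$. By (19), small and large $r$ are negligible. Laplace's method gives, locally uniformly in $\Omega$,

$$
\frac{\mathcal LF_i(s)}{\mathcal LF_0(s)}\to\zeta(s)^i,\qquad\zeta(s)=\frac1{1+s^{1-p}}, \tag{21}
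$$

$$
|\mathcal LF_0(s)|\asymp\int_{\mathcal R_s}|F_0(t)e^{-st}||dt|\asymp\sqrt{\bar\tau}\,e^{-\bar\tau\operatorname{Re}s^p/p}. \tag{22}
$$

The function $\zeta$ is injective, so Hermite interpolation by polynomials in $\zeta$ is uniquely solvable. Derivatives also converge in (21). Hence, for $j\le2\nu$ and large $\Lambda$, any fixed set of $j$ Hermite conditions in $\Omega$ with bounded data can be met by $\sum_{i<j}c_i\mathcal LF_i/\mathcal LF_0$ with bounded coefficients.

*Step 2: creation of a single pole.* Let $s_0\in\mathcal I$ attain $E_0$. Let $D$ be the monic factor of $b\chi_Q$ containing exactly its zeros in $\Omega$, with multiplicity. We seek $y$ such that $\mathcal Ly/(b\chi_Q)$ has only one pole in $\Omega$, a simple pole at $s_0$, with

$$
\Big|\operatorname{Res}_{s_0}\frac{\mathcal Ly}{b\chi_Q}\Big|\gtrsim c_0:=e^{-\bar\tau(E_0+\eta)}. \tag{23}
$$

*Case 1: $s_0\in\sigma(Q)$.* Put $D_0=D/(s-s_0)$ and $j=\deg D_0$. Choose $y=F_j+\sum_{i<j}c_iF_i$, with bounded coefficients, so that $\mathcal Ly$ is divisible by $D_0$. By (21),

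$$
\frac{\mathcal Ly(s)}{D_0(s)\mathcal LF_0(s)}\to\prod_{D_0(\lambda)=0}\frac{\zeta(s)-\zeta(\lambda)}{s-\lambda},
$$

with zeros counted with multiplicity. The limit never vanishes, so (23) follows from (22).

*Case 2: $s_0\in\sigma(S)\setminus\sigma(Q)$.* Here $D(s_0)\ne0$, and we give $y$ the steady state $c_0e^{s_0t}$. Let

$$
P(v)=\operatorname{Re}(s_0v+v^{-\kappa}/\kappa),\qquad\theta_0=\arg s_0 .
$$

Take $|\theta|\le\varphi$. If $\cos(\theta_0+\theta)$ and $\cos\kappa\theta$ are positive, then

$$
\inf_{r>0}P(re^{\iota\theta})=\frac{|s_0|^p}p\cos^p(\theta_0+\theta)\cos^{1-p}(\kappa\theta)\le\frac{|s_0|^p}p\cos(p\theta_0)=E_0 .
$$

The inequality follows from concavity of $\log\cos$, since $p(\theta_0+\theta)-(1-p)\kappa\theta=p\theta_0$. In the remaining cases the infimum is at most zero.

The function $P(re^{\iota\theta})$ is convex in $r$. A partition of unity therefore provides a smooth positive function $r(\theta)$ with $P(r(\theta)e^{\iota\theta})<E_0+\eta$ for $|\theta|\le\varphi$. For small $\eta'>0$, the same inequality holds near the compact set

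$$
\mathcal A=\{re^{\iota\theta}:|\theta|\le\varphi+\eta',\ |r/r(\theta)-1|\le\eta'\}.
$$

By (20) and Cauchy's estimates, $\Psi(v)=c_0e^{\bar\tau s_0v}/F_0(\bar\tau v)$ and each of its derivatives are bounded on $\mathcal A$, uniformly in $\Lambda$.

Let $\vartheta$ be a smooth function of $r/r(\theta)$, equal to zero below $1-\eta'$ and to one above $1+\eta'$. An angular cutoff gives a smooth $\vartheta_1$, supported in $\mathcal A$, that equals $\bar\partial\vartheta$ on $\Sigma$. Let $V$ be the planar convolution of $\vartheta_1\Psi$ with $1/(\pi v)$. Then $\bar\partial V=\vartheta_1\Psi$, and $V$ and each of its derivatives are uniformly bounded. Hence

$$
y_0(t)=c_0\vartheta(t/\bar\tau)e^{s_0t}-F_0(t)V(t/\bar\tau)
$$

is holomorphic in $\Sigma$.

The difference $y_0-c_0e^{s_0t}$ is bounded. Thus the only pole of $\mathcal Ly_0$ in $\Omega$ is a simple one at $s_0$, with residue $c_0$. Integration by parts gives

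$$
\mathcal Ly_0(s)=\frac{c_0}{s-s_0}\int_{\mathcal R_s}e^{(s_0-s)t}\,d\vartheta(t/\bar\tau)-\int_{\mathcal R_s}F_0(t)V(t/\bar\tau)e^{-st}dt .
$$

On the support of $d\vartheta$ we have $|c_0e^{s_0t}|\lesssim|F_0(t)|$. By (20) and (22), $\mathcal Ly_0/\mathcal LF_0$ is uniformly bounded near the zeros of $D$. We can therefore choose $y=y_0+\sum_{i<\deg D}c_iF_i$, with bounded coefficients, so that $\mathcal Ly$ vanishes at these zeros with their multiplicities. This proves (23).

*Step 3: the impulse response.* In both cases $|y(t_j)|\lesssim\varepsilon$, because $\vartheta(t/\bar\tau)=0$ for $t\le1$ and large $\Lambda$. The derivatives of $y$ up to order $\nu$ vanish at $0$.

The function $g=\chi_S(d/dt)y$ is continuous on $\overline\Sigma$ and is $O(\Lambda^c)$ there. In Case 2, this holds because $\chi_S(s_0)=0$, so the first term of $y_0$ contributes only on $\bar\tau\mathcal A$, where $|c_0e^{s_0t}|\lesssim|F_0|$. Moreover, $\mathcal Lg=\chi_S\mathcal Ly$ vanishes at the zeros of $b$ in $\Omega$, with multiplicity.

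For each zero $\lambda$ of $b$ in turn, replace $g$ with $\int_0^te^{\lambda(t-r)}g(r)dr$. This divides the transform by $s-\lambda$. It multiplies the supremum by at most a constant, for the following reasons.

- If $\lambda\notin\overline\Omega$, then $\operatorname{Re}(\lambda t)\le-|t|/c$ on $\overline\Sigma$.
- If $\lambda\in\Omega$, then $\mathcal Lg(\lambda)=0$, and the new function equals $-\int_{\mathcal R_\lambda}e^{-\lambda r}g(t+r)dr$.

After division by the leading coefficient of $b$, we obtain $h$ with $\mathcal Lh=\chi_S\mathcal Ly/b$. Thus $h*u=y$, and $\Delta(\mathcal Lh)$ is the residue in (23). This proves (a).

For (b), repeat Step 1 with $Z=[\eta/2,1]$ and with $\ell$ in place of $\Lambda$. Lemma 3(ii), applied with a large $N$, gives $a(J)\le\ell/\pi+c\log\ell$. The choice of $J$ and the second bound in (19) then give $|F_i|\le\varepsilon$ on all of $(0,1]$. Take for $h$ the combination of the $F_i$ constructed as in Case 1, with $D=\chi_S\chi_Q$. ∎

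Let $\mathcal E(N,\delta)$ be the infimum, over all $N$ sampling times in $(0,T]$ and all estimators, of the worst-case error in $\Upsilon\Pi$. The input is $u=L\omega$. The worst case is taken over $\mathcal C(\varphi,\alpha,M)$ and over errors of modulus at most $\delta$ in the samples of $y$.

Let $\mathcal E_\infty(\delta)$ be the corresponding quantity when the estimator receives both $y$ and $\varpi$ on all of $[0,T]$, with pointwise error at most $\delta$. These records are supplied, from rest, for every input with $\int_0^T|u|\le\bar u$, impulses included. The fixed constant $\bar u$ is large enough to allow $u=L\omega$.

**Theorem 8.** Let Assumption 1 hold, let $\mathcal I+\alpha\subset\Omega$, and fix $T>0$. As $N\to\infty$ and $\delta/M\to0$, at arbitrary relative speeds,

$$
\log\frac M{\mathcal E(N,\delta)}\sim E(\Lambda),\qquad\log\frac M{\mathcal E_\infty(\delta)}\sim E(\ell).
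$$

Algorithm 1, with a suitable choice of its parameter $N$, attains both rates.

*Proof.* For the upper bounds on the errors, run Algorithm 1 with $N_1=\min\{N-m^2,\lceil\ell^2\rceil\}$ in place of $N$. It uses at most $N$ samples. Since $m^2=o(N)$, the properties listed after (7) show that the corresponding parameter $\Lambda_1$ satisfies $\Lambda_1/\Lambda\to1$. Theorem 5 gives

$$
\mathcal E(N,\delta)\le Me^{-(1-o(1))E(\Lambda)}.
$$

Taking $N=\lceil\ell^2\rceil$ gives the bound for $\mathcal E_\infty$.

For the lower bounds, normalize and fix the sampling times. For every sufficiently small $\eta>0$, the polynomial $b(s-\eta)$ has no zero on $\partial\Omega$. Apply Lemma 7(a) to $S+\eta I$ and $Q+\eta I$, and multiply the resulting $h$ by $e^{-\eta t}$. The three bounds of the lemma now hold for the original generators, with $E_0$ replaced by

$$
E_\eta=\min_{s\in\mathcal I}\operatorname{Re}\,(s+\eta)^p/p .
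$$

In addition, $h$ tends to zero at infinity. Write $h=h_1+\iota h_2$, with $h_1,h_2$ holomorphic and real on the positive axis. One of these functions retains at least half of $|\Delta(\mathcal Lh)|$, so we may assume that $h$ is real on that axis.

We next pass to a finite-dimensional system. The map $t\mapsto1/(1+t)$ sends $\overline\Sigma\cup\{\infty\}$ onto a closed Jordan region. By Mergelyan's theorem, a function continuous on such a region and holomorphic inside is a uniform limit of polynomials. Thus $h$ is a uniform limit of real combinations of the functions

$$
(1+t)^{-i}=\frac1{(i-1)!}\int_0^\infty\lambda^{i-1}e^{-\lambda}e^{-\lambda t}d\lambda,\qquad i\ge1 .
$$

Since $\varphi<\pi/2$, each integral is a uniform limit on $\overline\Sigma$ of Riemann sums. Both $(h*u)(t_j)$ and $\Delta(\mathcal Lh)$ are continuous in the uniform norm. We may therefore take $h$ to be a finite real combination of decaying exponentials, and realize it minimally.

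After division by $c\Lambda^c$, the systems with impulse responses $h$ and $-h$ both belong to the class, and both are compatible with zero measurements. Their matrices $\Upsilon\Pi$ are opposite. Every estimator thus has error at least $\|\Upsilon\Pi\|$ on one of them. By (18),

$$
\mathcal E(N,\delta)\gtrsim M\Lambda^{-c}e^{-(1+\eta)\tau(E_\eta+\eta)} .
$$

Letting $\Lambda\to\infty$ and then $\eta\to0$ proves the first equivalence.

For the second, use Lemma 7(b) in the same argument. If $|h|\lesssim\varepsilon$ on $[0,1]$, then $y$ and $\varpi$ are $O(\varepsilon)$ there for every admissible input. After scaling, all these records are again compatible with zero measurements. ∎

## 4 Example

Consider impulse responses $h(t)=\sum_ic_ie^{\lambda_it}$ with $\sum_i|c_i|\le M$ and $-\operatorname{Re}\lambda_i\ge|\lambda_i|/2$. There is no restriction on the number of modes or on their time constants. These systems belong to $\mathcal C(\pi/6,0,M)$, for which $p=3/4$. For nonzero imaginary interpolation points with smallest modulus $\omega_{\min}$, formula (6) gives

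$$
E(\Lambda)=\frac43\cos\frac{3\pi}8\Big(\frac{6\Lambda}\pi\Big)^{1/4}(\omega_{\min}T)^{3/4}\approx0.60\,\Lambda^{1/4}(\omega_{\min}T)^{3/4}.
$$

Theorem 5 therefore gives uniform convergence on this family, although it has no common settling time.

For comparison, take $h(t)=Me^{-\lambda t}$ with $\lambda>0$. By [5, Theorem 2], the impulse experiment estimates $\Upsilon B$ at time $T$ with error $Me^{-\lambda T}e^{-QT}(Q+\lambda I)^{-1}R$. The supremum of its norm over $\lambda>0$ stays bounded away from zero as $T\to\infty$, even with exact data.

## Conclusions

For sectorial single-input single-output systems started from rest, one experiment of any fixed duration determines the matrices of two-sided moment matching at points of the resolvent sector. A linear estimate achieves an error bound independent of the system order, and its exponent is asymptotically optimal, including the leading constant.

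By (7), a number of samples of order $\log(M/\delta)$ already gives the best exponent up to a constant factor. The lower bound also shows the cost of a short experiment: over the whole class, the error decreases more slowly than every positive power of the noise level. The analysis keeps $T$ fixed and treats bounded measurement errors. We have not evaluated the constants $c$ and $\Lambda_0$ or tested the algorithm numerically.
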